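# Projective Symmetry and the Approximability of Adjustable Robust Convex Packing under Uncertain Prices

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage adjustable robust convex problems with packing constraints in which the same uncertain parameters drive second-stage prices and second-stage resource requirements. Capacities and first-stage requirements are known. The symmetry bounds of Bertsimas and Goyal do not cover linear uncertain prices, and for such prices static, affine and finitely adaptable policies can all be arbitrarily bad. We show that one adjustable scalar is enough: a single plan is fixed in advance, and only its scale is chosen after the uncertainty is observed. For every compact convex uncertainty set, the worst-case ratio between the adjustable optimum and the best such policy is exactly $1+1/\mathbf{psym}$, where $\mathbf{psym}$ is the infimum of the Minkowski symmetry over all projective images of the set. The ratio is 2 precisely for ellipsoids, is bounded independently of the dimension for $\ell_q$ balls with fixed $1<q<\infty$, and equals $p+1$ for every $p$-dimensional polytope, including the hypercube. For linear problems, the guarantee is reached to any accuracy by solving polynomially many static robust linear programs. We also show that, in the original model of Bertsimas and Goyal, their bound $(1+\rho/s)^2$ for static solutions can be replaced by a sharp bound that is less than $4(1+\rho/s)$.

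**Keywords** Robust Optimization · Adjustable Robust Policies · Minkowski Symmetry

## 1 Introduction

In many allocation problems, the revenue of an activity and the resources it consumes depend on the same unknown quantity. A large order, for instance, pays more and also uses more capacity. The adjustable robust approach (Ben-Tal et al. [2]) lets recourse decisions depend on such quantities and optimizes the worst case. It is intractable in general, so one looks for simple policies with guarantees.

Bertsimas and Goyal [4], building on Bertsimas et al. [6], give such guarantees for convex problems with packing constraints. If only the constraints are uncertain, a static solution is within a factor $1+\rho/s$ of the adjustable optimum, where $s$ is the symmetry of the uncertainty set and $\rho\le1$ is its translation factor. If the objective is also uncertain, they obtain $(1+\rho/s)^2$, provided that the objective decreases in the uncertain parameters and does so no faster than their reciprocal. This admits the objective $\sum_j y_j/d_j$ with $d$ uncertain. It excludes the ordinary revenue $\sum_j d_jy_j$.

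Later work sharpens the analysis of static solutions in other directions. Bertsimas et al. [5] give a tight characterization for linear packing problems, and allow uncertain prices that vary independently of the constraint coefficients. Awasthi et al. [1] prove polylogarithmic bounds for column-wise and constraint-wise uncertainty. Marandi and den Hertog [10] give conditions under which static solutions are optimal for constraint-wise uncertainty. El Housni and Goyal [7] show that polynomially many static solutions need not be much better than one. Once linear prices are coupled with the constraints, however, static, affine [2] and finitely adaptable [3] policies have unbounded ratios even on an interval (Section 3.1).

We therefore ask how much adjustability restores a geometric guarantee for coupled prices, and which property of the uncertainty set then takes the place of symmetry. To the best of our knowledge, this question has not been studied.

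### 1.1 Models and Notation

Let $\mathcal U\subset\mathbb R^p$, $p\ge1$, be compact and convex. Except in Section 5, we pass to its affine hull and assume that it has nonempty interior. We study the problem

$$
z_{AR}=\sup_{x\in X}\ \big(f_1(x)+Q(x)\big),\qquad Q(x)=\inf_{u\in\mathcal U}\ \sup_{y\in F(x,u)}f_2(y,u),
\tag{1.1}
$$

where $F(x,u)=\{y\in Y: g_i(y,u)\le r_i(x)\ \forall i\in I\}$ and $r_i(x)$ is the amount of resource $i$ left by the first stage. We make the following assumptions.

**(B1)** $X$ is an arbitrary nonempty set, and $f_1,r_i\ge0$ on $X$.

**(B2)** $f_2$ is continuous on $Y\times\mathcal U$, concave in $y$ and convex in $u$, and $f_2(0,u)=0$.

**(B3)** Each $g_i$ is nonnegative on $Y\times\mathcal U$, convex in $y$ and concave in $u$, and $g_i(0,u)=0$.

**(B4)** $Y\subset\mathbb R^n$ is closed and convex, $0\in Y$, and $\bigcup_uF(x,u)$ is bounded for each $x$.

We assume no monotonicity or growth condition in $u$, and $f_2$ may be negative. First-stage requirements are certain. Remark 1 relaxes this.

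A *scaled static policy* consists of a first-stage decision $x$, a plan $\hat y$ and a function $t:\mathcal U\to\mathbb R_+$ such that

$$
y(u)=t(u)\,\hat y\in F(x,u)\qquad\forall u\in\mathcal U .
\tag{1.2}
$$

Its value is $f_1(x)+\inf_uf_2(y(u),u)$, and $z_{SS}$ denotes the supremum of these values. Clearly $z_{SS}\le z_{AR}$. The function $t$ need not be stored, since the best scale for an observed $u$ solves a one-dimensional convex problem.

### 1.2 Applications

**Linear problems.** The basic special case is

$$
\max_{x\ge0,\ Ax\le h}\ c^Tx+\inf_{u\in\mathcal U}\ \max_{y\ge 0}\{d(u)^Ty:\ Ax+B(u)y\le h\}.
\tag{1.3}
$$

Here $A\ge0$, $c\ge0$, $h\in\mathbb R^m$ is positive, $B(u)$ and $d(u)$ are affine in $u$, and $B(u)\ge0$ on $\mathcal U$. Neither $A$ nor any $B(u)$, $u\in\mathcal U$, has a zero column.

**Revenue management and production planning.** If $y_j$ is the fraction served of an uncertain demand $u_j$, then both the revenue and the resource use of $y_j$ are proportional to $u_j$. This is an instance of (1.3), with the bounds $y_j\le1$ among the rows. In production planning, a scaled static policy fixes the product mix in advance and adjusts only the volume.

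**Quadratic constraints.** The model allows a return $\mu^Ty$ and risk constraints $y^T\Sigma_iy\le r_i$, with $\mu$ and the positive definite matrices $\Sigma_i$ jointly uncertain. The matrices may have negative entries.

## 2 Contributions

We first introduce the geometric quantities.

**Symmetry.** For $v\in\mathcal U$, let $\mathbf{sym}(v,\mathcal U)$ be the largest $\alpha$ such that $v+\alpha(v-u)\in\mathcal U$ for all $u\in\mathcal U$. The Minkowski symmetry is $\mathbf{sym}(\mathcal U)=\max_v\mathbf{sym}(v,\mathcal U)$. It is at most 1, with equality exactly for centrally symmetric sets.

**Projective symmetry.** For an affine function $\ell$ that is positive on $\mathcal U$, let $\mathcal U_\ell=\{(u,1)/\ell(u):u\in\mathcal U\}$. These sets are the bounded sections of the cone over $\mathcal U$. Up to affine maps, they are the projective images of $\mathcal U$. We define

$$
\mathbf{psym}(\mathcal U)=\inf_\ell\ \mathbf{sym}(\mathcal U_\ell).
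\tag{2.1}
$$

Our main result (Theorem 1) is that under (B1)–(B4),

$$
z_{SS}\le z_{AR}\le\Big(1+\frac1{\mathbf{psym}(\mathcal U)}\Big)z_{SS},
$$

and that the constant is best possible for *every* $\mathcal U$, already for linear problems. Theorem 3 evaluates or bounds it as follows.

| Uncertainty set in $\mathbb R^p$ | Worst-case ratio |
|---|---|
| ellipsoid | $2$, and larger for every other set |
| intersection or product of $k$ ellipsoids | at most $k+1$ |
| strictly feasible $k\times k$ linear matrix inequality | at most $k$ |
| sublevel set of a convex polynomial of degree $N$ | at most $2N^2+2$ |
| $\ell_q$ ball, $1<q<\infty$, with $\bar q=\max\{q,\frac q{q-1}\}$ | $\Theta(\min\{p,\bar q/\ln\bar q\})$ |
| any polytope | $p+1$ |

The ball and the hypercube are both centrally symmetric, so symmetry does not distinguish them. With coupled prices, they lie at opposite extremes.

For (1.3), Theorem 2 computes a policy with the above guarantee, to any accuracy. Theorem 4 determines the worst-case ratio for each fixed number of constraints, and bounds projective symmetry in terms of planar sections.

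Finally, Theorem 5 returns to static solutions under the assumptions of [4]. The bound $(1+\rho/s)^2$ is tight for $s=1$ and can be improved for every $s<1$. The correct bound grows only linearly in $1/s$.

Section 3 proves the main theorem and treats computation. Section 4 studies projective symmetry, and Section 5 treats static solutions.

## 3 Two-stage Adjustable Robust Convex Optimization: Scaled Static Policies

**Theorem 1** *Under Assumptions (B1)–(B4),*

$$
z_{AR}\le\Big(1+\frac1{\mathbf{psym}(\mathcal U)}\Big)z_{SS}.
$$

*Conversely, for every $\mathcal U$ and every $\gamma<1+1/\mathbf{psym}(\mathcal U)$, there is an instance of (1.3) with no first stage, $p+1$ variables and $p+1$ packing constraints for which $z_{AR}>\gamma z_{SS}$.*

The proof requires several lemmas. Let $\mathcal A$ be the set of nonzero affine functions that are nonnegative on $\mathcal U$. For $u\in\mathcal U$ and $v\in\operatorname{int}\mathcal U$, define

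$$
M(u,v)=\max_{a\in\mathcal A}\frac{a(u)}{a(v)}.
$$

Part (b) of the first lemma is a pointwise form of the rescaling argument of [4].

**Lemma 1** *Let $u\in\mathcal U$ and $v\in\operatorname{int}\mathcal U$.*

*(a) $M(u,v)=1+\inf\{t>0: v-(u-v)/t\in\mathcal U\}$. Hence $M(\cdot,v)$ is convex, continuous and at least 1, and its maximum is $1+1/\mathbf{sym}(v,\mathcal U)$.*

*(b) If $g$ is concave and nonnegative on $\mathcal U$, then $g(u)\le M(u,v)g(v)$.*

*Proof* The point $w=v-(u-v)/t$ belongs to $\mathcal U$ if and only if $a(w)\ge0$ for all $a\in\mathcal A$, that is, $(1+t)a(v)\ge a(u)$. This gives the formula in (a). The infimum is the gauge of $\mathcal U-v$ at $v-u$, which gives the remaining claims in (a). If $w\in\mathcal U$, then $v=(u+tw)/(1+t)$, so $g(v)\ge g(u)/(1+t)$. ■

Symmetry measures the largest value of $M(\cdot,v)$ at the best point $v$. We will instead need its average under the worst distribution with mean $v$. Define

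$$
\sigma_m(\mathcal U)=\sup\Big\{\sum_{k=1}^m\nu_kM(u_k,v):\ u_k\in\mathcal U,\ \nu\in\Delta_m,\ v=\sum_k\nu_ku_k\in\operatorname{int}\mathcal U\Big\},
\tag{3.1}
$$

where $\Delta_m$ is the probability simplex, and let $\sigma(\mathcal U)=\sup_m\sigma_m(\mathcal U)$. We omit $\mathcal U$ when it is clear.

**Lemma 2** *We have $\sigma_m\le m$ and $\sigma=\sigma_{p+1}$. Every Borel probability measure $\nu$ on $\mathcal U$ with mean $v\in\operatorname{int}\mathcal U$ satisfies $\int M(u,v)\,d\nu(u)\le\sigma$.*

*Proof* Since $\nu_ka(u_k)\le a(v)$ for $a\in\mathcal A$, each term of (3.1) is at most 1.

The point $(v,\int M(u,v)\,d\nu)$ lies in the convex hull of the compact graph of $M(\cdot,v)$. So some finitely supported measure has the same mean and the same integral. Maximizing the integral over weights on this support with mean $v$ is a linear program with $p+1$ equations. An optimal basic solution has at most $p+1$ positive weights, so the integral is at most $\sigma_{p+1}$. ■

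A *slack matrix* of order $m$ is a matrix $S=(a_k(u_l))_{k,l=1}^m$ with $a_k\in\mathcal A$ and $u_l\in\mathcal U$. Let $\lambda(S)$ denote its spectral radius.

**Lemma 3** *For every $m$,*

$$
\sigma_m=\sup\frac{\operatorname{tr}S}{\lambda(S)}=\sup\sum_{k=1}^m\frac{a_k(u_k)}{\ell(u_k)} .
\tag{3.2}
$$

*The first supremum is over slack matrices of order $m$ with $\lambda(S)>0$. The second is over points $u_k\in\mathcal U$ and affine functions $a_k>0$ on $\mathcal U$, with $\ell=\sum_ka_k$.*

*Proof* By definition, $\sigma_m$ is the supremum of $E=\sum_k\nu_ka_k(u_k)/a_k(v)$. All three expressions are continuous in their data. We may therefore assume that $\nu>0$, $u_k\in\operatorname{int}\mathcal U$ and $a_k>0$ on $\mathcal U$. Then $S$ is positive. By Perron's theorem, it has positive right and left eigenvectors for $\lambda=\lambda(S)$, and for no other eigenvalue.

Suppose $S\nu=\lambda\nu$ with $\nu\in\Delta_m$. Then $a_k(v)=\lambda\nu_k$, so $E=\operatorname{tr}S/\lambda$. Conversely, given any $\nu$, rescale each $a_k$ so that $a_k(v)=\nu_k$. This leaves $E$ unchanged and gives $S\nu=\nu$. Hence $\lambda=1$ and $E=\operatorname{tr}S$. This proves the first equality.

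Suppose $\mu^TS=\lambda\mu^T$ with $\mu>0$. The functions $\mu_ka_k$ have a sum $\ell$ with $\ell(u_k)=\lambda\mu_k$, so for them the last sum in (3.2) equals $\operatorname{tr}S/\lambda$. Conversely, given any $a_k$ with sum $\ell$, the slack matrix of the functions $a_k/\ell(u_k)$ has the left eigenvector $(\ell(u_k))_k$ with eigenvalue 1. Its trace is the last sum in (3.2). ■

The next proof uses a dual formula for Minkowski symmetry, (3.3) below, which appears in Matsumoto and Kimura [11, Theorem 1]. We include a short derivation.

**Lemma 4** $\sigma(\mathcal U)=1+1/\mathbf{psym}(\mathcal U)$.

*Proof* Fix $\ell>0$, and identify affine functions on $\mathbb R^p$ with linear functions on $\mathbb R^{p+1}$. Put $\|a\|=\max_{\mathcal U}a/\ell$, which is the maximum of $a$ on $\mathcal U_\ell$. For $b\in\mathcal A$, let $H(b)$ be the supremum of $\sum_k\|a_k\|$ over finite decompositions $b=\sum_ka_k$ with $a_k\in\mathcal A$. We claim that

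$$
1+\frac1{\mathbf{sym}(\mathcal U_\ell)}=\min\{\ell(w):\ w\in\mathbb R^{p+1},\ a(w)\ge\|a\|\ \ \forall a\in\mathcal A\}=H(\ell).
\tag{3.3}
$$

Every feasible $w$ is $\ell(w)$ times a relative interior point of $\mathcal U_\ell$. So the first equality is Lemma 1(a) applied to $\mathcal U_\ell$.

If $w$ is feasible and $\sum_ka_k=\ell$, then $\sum_k\|a_k\|\le\ell(w)$. Thus $H(\ell)$ is at most the minimum. For the reverse inequality, note that $H$ is superadditive and positively homogeneous. It is also finite, because $\|a\|\le Ca(v_0)$ for a fixed interior point $v_0$ and a constant $C$. As $\ell$ is interior to $\mathcal A$, the concave function $H$ has a supergradient $w$ at $\ell$. By homogeneity, $b(w)\ge H(b)\ge\|b\|$ for all $b\in\mathcal A$, and $\ell(w)=H(\ell)$.

This proves (3.3). Take the supremum over $\ell$ and apply Lemma 3. ■

We also use a standard form of the minimax theorem.

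**Lemma 5** *Let $\Psi$ be a family of continuous functions on $\mathcal U$. Suppose that for every Borel probability measure $\nu$, some $\psi\in\Psi$ has $\int\psi\,d\nu>0$. Then some finite convex combination of members of $\Psi$ is positive on $\mathcal U$.*

*Proof* Otherwise, separate the convex hull of $\Psi$ from the open cone of positive functions in $C(\mathcal U)$. After normalization, the separating functional is a probability measure with $\int\psi\,d\nu\le0$ for all $\psi\in\Psi$. ■

**Proof of Theorem 1** Fix $x\in X$. If $Q(x)=0$, the plan $\hat y=0$ is optimal for this $x$. Otherwise, let $0<z<z'<Q(x)$. For each $v\in\operatorname{int}\mathcal U$, choose $y_v\in F(x,v)$ with $f_2(y_v,v)\ge z'$, and put

$$
\psi_v(u)=\sigma f_2(y_v,u)-zM(u,v).
$$

By (B2) and (B4), these functions are bounded above by a common constant $C$.

Let $\nu$ be a probability measure on $\mathcal U$. Mix it, with weight $\delta>0$, with a point mass at an interior point. The mixture $\nu'$ has a mean $v\in\operatorname{int}\mathcal U$. Jensen's inequality and Lemma 2 give

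$$
\int\psi_v\,d\nu'\ge\sigma f_2(y_v,v)-z\sigma\ge\sigma(z'-z).
$$

Therefore $(1-\delta)\int\psi_v\,d\nu\ge\sigma(z'-z)-\delta C$, which is positive for small $\delta$. By Lemma 5, there are finitely many points $v_l$ and convex weights $\pi_l$ with $\sum_l\pi_l\psi_{v_l}>0$ on $\mathcal U$. Define

$$
\hat y=\sum_l\pi_ly_{v_l},\qquad t(u)=\Big(\sum_l\pi_lM(u,v_l)\Big)^{-1}\in(0,1].
$$

Then $t(u)\hat y\in Y$. For all $i\in I$ and $u\in\mathcal U$,

$$
\begin{aligned}
g_i(t(u)\hat y,u)&\le t(u)\sum_l\pi_l\,g_i(y_{v_l},u) &&(3.4)\\
&\le t(u)\sum_l\pi_lM(u,v_l)\,g_i(y_{v_l},v_l) &&(3.5)\\
&\le r_i(x),
\end{aligned}
$$

where (3.4) uses convexity and $g_i(0,u)=0$, and (3.5) uses Lemma 1(b). So the policy is feasible. By concavity, $f_2(0,u)=0$ and the choice of $\pi$,

$$
f_2(t(u)\hat y,u)\ge t(u)\sum_l\pi_lf_2(y_{v_l},u)>\frac z\sigma .
$$

Letting $z\to Q(x)$ gives $z_{SS}\ge f_1(x)+Q(x)/\sigma$. The upper bound follows from $f_1\ge0$ and Lemma 4.

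For the converse, take $u_k$, $a_k$ and $\ell$ as in the last expression of (3.2), and put $b_k=a_k(u_k)/\ell(u_k)$. Consider the recourse problem

$$
\max\Big\{\ell(u)\sum_{k=1}^mb_k^2y_k:\ \ a_k(u)y_k\le1,\ y_k\ge0,\ \ k=1,\dots,m\Big\}.
\tag{3.6}
$$

By the Cauchy–Schwarz inequality, its value in every scenario is

$$
\Big(\sum_ka_k(u)\Big)\Big(\sum_k\frac{b_k^2}{a_k(u)}\Big)\ge\Big(\sum_kb_k\Big)^2 .
$$

Now consider a scaled static policy of value $z>0$, normalized so that $\sum_kb_k^2\hat y_k=1$. In scenario $u_k$ we have $z\le t(u_k)\ell(u_k)$ and $t(u_k)a_k(u_k)\hat y_k\le1$. Hence $zb_k\hat y_k\le1$. Multiplying by $b_k$ and summing gives $z\le\sum_kb_k$.

Thus $z_{AR}/z_{SS}\ge\sum_kb_k$, which can be made arbitrarily close to $\sigma_m$ by Lemma 3. Take $m=p+1$ and apply Lemmas 2 and 4. ■

**Remark 1** Suppose the constraints have the general form $g_i(x,y,u)\le c_i$, with $0\in X$ and $f_1\ge0$. Assume that $(x,0)$ and $(0,y)$ are feasible in a scenario whenever $(x,y)$ is, and that (B1)–(B4) hold when $x$ is fixed at 0. Then every feasible first-stage decision satisfies $f_1(x)\le z_{SS}$ and $Q(x)\le Q(0)\le\sigma z_{SS}$. So $z_{AR}\le(\sigma+1)z_{SS}$.

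We next consider computation for (1.3). Write $B_i(u)^T$ for row $i$ of $B(u)$. For $r\ge0$ and $z>0$, we use the static robust linear program

$$
\max_{y\in\Delta_n}\ \min_{i\le m,\ u\in\mathcal U}\ \big(r_id(u)-zB_i(u)\big)^Ty .
\tag{3.7}
$$

For an ellipsoid, this is a second-order cone program.

**Theorem 2** *Consider (1.3) with rational $A$ and $h$. Let $\gamma\ge\min\{m,\sigma(\mathcal U)\}$, $Z\ge\max\{1,Q(0)\}$ and $\epsilon\in(0,1)$ be given. A scaled static policy of value at least $((1-\epsilon)z_{AR}-\epsilon)/\gamma$ can be found by solving problems (3.7) and ordinary linear programs, together with their duals. The number of these problems is polynomial in the encoding length of $(A,h)$ and in $\log(Z/\epsilon)$.*

Let $\varphi(r,u)=\max\{d(u)^Ty:B(u)y\le r,\ y\ge0\}$. One may take $Z=1+\varphi(h,u)$ for any scenario $u$.

**Lemma 6** *If (3.7) has nonnegative value, an optimal $y$ can be scaled in every scenario to earn $z$ within the capacities $r$. If its value is negative, a dual solution yields a scenario $v$ with $\varphi(r,v)<\sigma_mz$.*

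*Proof* Suppose the value is nonnegative. For each $u$, some $B_i(u)^Ty$ is positive, so $d(u)^Ty>0$. The scale $t(u)=z/d(u)^Ty$ is then feasible and earns $z$.

Suppose the value is negative. Since $B$ and $d$ are affine, the minimax theorem gives $\mu\in\Delta_m$ and $u_1,\dots,u_m\in\mathcal U$ such that

$$
\sum_i\mu_ir_id(u_i)<z\sum_i\mu_iB_i(u_i)
$$

in every coordinate. After a small perturbation, $\mu>0$ and all $u_i$ are interior. If $r=0$, then $\varphi(r,\cdot)=0$ and any $v$ will do. Otherwise, let $R=\mu^Tr$, $\nu_i=\mu_ir_i/R$ and $v=\sum_i\nu_iu_i$. By Lemma 1(b), every nonzero $y$ that is feasible at $v$ satisfies

$$
d(v)^Ty<\frac zR\sum_i\mu_iB_i(u_i)^Ty\le z\sum_i\nu_iM(u_i,v)\le\sigma_mz.\qquad■
$$

**Proof of Theorem 2** We use the ellipsoid method [8] with approximate separation. The function $Q$ is concave, and $z_{AR}$ is the maximum of $c^Tx+z$ over

$$
P=\{(x,z):x\in X,\ -1\le z\le Q(x)\},\qquad X=\{x\ge0:Ax\le h\}.
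$$

Here $X$ is a full-dimensional polytope, and $X\times[-1,0]\subset P\subset X\times[-1,Z]$.

Let $(x,z)$ be the current center. If $x\notin X$ or $z<-1$, cut with a violated inequality. Otherwise, if $z\le0$, record the policy $(x,\hat y=0)$. If $z>0$, apply Lemma 6 with capacities $r=h-Ax$ and target $z/\gamma$, and record the policy if one is returned. A recorded policy has value at least $(c^Tx+z)/\gamma$. After recording it, discard the points whose objective is below $c^Tx+z$.

If Lemma 6 returns a scenario $v$, then $\varphi(r,v)<z$, because $\sigma_m\le\gamma$. An optimal dual solution $\pi$ for $\varphi(r,v)$ gives the inequality $z'\le\pi^T(h-Ax')$. It holds for all $(x',z')\in P$ and fails at the center, so we cut with it.

Let $w^*$ be optimal in $P$. After polynomially many steps, the ellipsoid has smaller volume than $(1-\epsilon)w^*+\epsilon P\subset P$. Some point of this set has then been discarded, necessarily at a recording step. Its objective is at least $(1-\epsilon)z_{AR}-\epsilon$. The policy recorded with the largest $c^Tx+z$ therefore has the claimed value. ■

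### 3.1 Large Gap Instance for Static, Affine and Finitely Adaptable Policies

The standard policy classes have no guarantee of this kind. Consider

$$
\max\{uy:\ uy\le1,\ y\ge0\},\qquad u\in\mathcal U=[\epsilon,1].
\tag{3.8}
$$

Here $z_{AR}=z_{SS}=1$, while the static optimum is $\epsilon$.

A feasible affine policy is nonnegative at $u=1$ and at most 2 at the midpoint of $\mathcal U$. Hence $y(\epsilon)\le4$, and its value is at most $4\epsilon$.

A fixed $y$ is feasible and earns $z$ only for $u\in[z/y,1/y]$. If $K$ such intervals cover $\mathcal U$, then $z\le\epsilon^{1/K}$. So for every fixed $K$, policies with $K$ plans also have an unbounded ratio.

## 4 Projective Symmetry of Uncertainty Sets

In this section, we evaluate the worst-case ratio $\sigma=1+1/\mathbf{psym}$.

**Theorem 3** *Let $\mathcal U\subset\mathbb R^p$ be compact and convex with nonempty interior.*

*(a) $2\le\sigma\le p+1$. Moreover, $\sigma=2$ if and only if $\mathcal U$ is an ellipsoid, and $\sigma=p+1$ if $\mathcal U$ is a polytope.*

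*(b) If $\mathcal U$ is an intersection or a Cartesian product of $k$ ellipsoids, then $\sigma\le k+1$.*

*(c) If $\mathcal U=\{u:L(u)\succeq0\}$, where $L(u)$ is a symmetric $k\times k$ matrix that is affine in $u$ and positive definite on $\operatorname{int}\mathcal U$, then $\sigma\le k$.*

*(d) If $\mathcal U=\{u:\Phi(u)\le1\}$ for a convex polynomial $\Phi$ of degree $N\ge2$, then $\sigma\le2N^2+2$.*

*(e) If $\mathcal U$ is the unit $\ell_q$ ball, $1<q<\infty$, and $\bar q=\max\{q,q/(q-1)\}$, then*

$$
\tfrac12\min\{p,\lfloor\bar q/\ln\bar q\rfloor\}\le\sigma\le2+8\bar q/\ln\bar q .
$$

Parts (d) and (e) rest on the following criterion. For a differentiable convex function $\Phi$ on $\mathbb R^p$, let $D_v(h)=\Phi(v+h)-\Phi(v)-\nabla\Phi(v)^Th$.

**Lemma 7** *Let $\mathcal U=\{\Phi\le1\}$, with $\Phi<1$ on $\operatorname{int}\mathcal U$. If $K\ge1$ and $D_v(-h/K)\le D_v(h)$ for all $v$ and $h$, then $\sigma\le2K+2$.*

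*Proof* Take $u_k$, $\nu$ and $v$ as in (3.1). Splitting a point into boundary points with the same mean does not decrease the sum, since $M(\cdot,v)$ is convex. We may thus assume $\Phi(u_k)=1$.

Put $\delta=1-\Phi(v)$, $h_k=u_k-v$ and $D_k=D_v(h_k)=\delta-\nabla\Phi(v)^Th_k$. Then $\sum_k\nu_kD_k=\delta$. For $t\ge K$, convexity and the hypothesis give $D_v(-h_k/t)\le(K/t)D_k$. Hence

$$
\Phi(v-h_k/t)-1=-\delta+\frac{D_k-\delta}t+D_v(-h_k/t)\le-\delta+\frac{(K+1)D_k}t .
$$

This is nonpositive for $t=K+(K+1)D_k/\delta$. By Lemma 1(a), $M(u_k,v)\le1+K+(K+1)D_k/\delta$. Averaging over $k$ gives the claim. ■

**Proof of Theorem 3** **(a)** The two bounds follow from Lemmas 4 and 2. Jerónimo-Castro and McAllister [9] prove that all bounded hyperplane sections of a closed pointed convex cone are centrally symmetric if and only if it is a cone over an ellipsoid. By (2.1), this characterizes $\sigma=2$.

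For a polytope, choose faces $F_0\subset\dots\subset F_p=\mathcal U$ with $\dim F_k=k$. Let $u_0\in F_0$ and $a_0=1$. For $k\ge1$, choose $u_k\in F_k\setminus F_{k-1}$, and choose $a_k\in\mathcal A$ that vanishes on $F_{k-1}$ and has $a_k(u_k)=1$. The slack matrix is triangular with unit diagonal. Its trace is $p+1$ and its spectral radius is 1, so $\sigma\ge p+1$ by Lemma 3.

**(b)** By Lemma 1(a), $M-1$ is the maximum of the corresponding nonnegative quantities for the $k$ ellipsoids. It is therefore at most their sum. Each has average at most 1 by (a).

**(c)** The largest eigenvalue of $L(v)^{-1}L(u)$ is at least 1, since otherwise $v-u$ would be a recession direction of $\mathcal U$. By Lemma 1(a), this eigenvalue equals $M(u,v)$. Hence $M(u,v)\le\operatorname{tr}(L(v)^{-1}L(u))$, and the average of the right side is $k$.

**(d)** The polynomial $b(t)=D_v(th)$ is convex and nonnegative, and $b(0)=0$. So $R(t)=b(t)/t$ is a polynomial with $0\le R\le b(1)$ on $[0,1]$. The extremal property of the Chebyshev polynomial $T_N$ gives

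$$
|R(-1/K)|\le b(1)\,T_N(1+2/K)\le b(1)\cosh(2N/\sqrt K).
$$

For $K=N^2$, we obtain $b(-1/K)\le b(1)\cosh(2)/N^2\le b(1)$. Now apply Lemma 7.

**(e)** The slack matrices of $\mathcal U$ are the matrices $\Gamma G$, where $\Gamma$ is positive diagonal and $G_{kl}=1-w_k^Tu_l$ with $w_k$ in the polar set $\mathcal U^\circ$. Those of $\mathcal U^\circ$ are the matrices $\Gamma G^T$, which have the same spectra. Thus $\sigma(\mathcal U)=\sigma(\mathcal U^\circ)$, and we may assume $q\ge2$.

We apply Lemma 7 with $\Phi(u)=\|u\|_q^q$ and $K=4q/\ln q\ge2$. Its hypothesis is additive over coordinates and homogeneous, and it is clear for a coordinate with $v=0$. It remains to prove $b(-h/K)\le b(h)$ for

$$
b(h)=|1+h|^q-1-qh .
$$

Let $t>0$. Since $b''(-\tau)\le b''(\tau)$ for $\tau\ge0$, we have $b(-t/K)\le b(-t)\le b(t)$. We prove $b(t/K)\le b(-t)$ in three ranges.

- If $t\ge4$, then $b(t/K)\le(1+t/2)^q-1\le(t-1)^q-1\le b(-t)$.
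- If $2/q\le t\le4$, then $b(t/K)\le\frac t4b(4/K)\le\frac t4e^{4q/K}=\frac{qt}4\le qt-1\le b(-t)$.
- If $t<2/q$, note that $b''$ is nondecreasing on $[-1,\infty)$. On $(0,1]$, therefore, $b(t/K)/t^2$ is nondecreasing and $b(-t)/t^2$ is nonincreasing. The claim follows from the case $t=2/q$.

For the lower bound, let $k=\min\{p,\lfloor q/\ln q\rfloor\}$ and $\theta=k^{-1/q}$. Then $k\le q$, so $k\ln k\le q$. For $l\le k$, take

$$
a_l(u)=1-e_l^Tu,\qquad u_l=\theta\sum_{j\le k,\,j\ne l}e_j .
$$

The slack matrix has unit diagonal, and its other entries equal $1-\theta$. Its trace is $k$, and its spectral radius is $1+(k-1)(1-\theta)\le1+(k\ln k)/q\le2$. ■

**Remark 2** The sums in (3.1) also arise in the theory of interior point methods. Let $C$ be a closed convex set with interior point $\bar w$ and recession directions $w_k$. Suppose that $\bar w-\beta_kw_k\notin\operatorname{int}C$ and $\bar w-\sum_k\alpha_kw_k\in C$, with $\alpha_k,\beta_k>0$. Then every self-concordant barrier for $C$ has parameter at least $\sum_k\alpha_k/\beta_k$ (Nesterov [12, Theorem 4.3.1]). Take $\bar w=(v,1)$, $w_k=(u_k,1)$, $\alpha_k=\nu_k$ and $\beta_k=1/M(u_k,v)$. It follows that the ratio in Theorem 1 is at most the parameter of any self-concordant barrier for the cone over $\mathcal U$.

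### 4.1 Few Constraints and Planar Sections

**Theorem 4** *For every $\mathcal U$ and $m$, the smallest $\gamma$ such that $z_{AR}\le\gamma z_{SS}$ for all instances of (1.3) with $m$ packing constraints is $\sigma_m$. Moreover,*

$$
\frac{m\sigma}{\sigma+m-1}\le\sigma_m\le\min\{m,\sigma\}.
\tag{4.1}
$$

*If $p\ge2$ and every planar section of $\mathcal U$ through an interior point has projective symmetry at least $s_2>1/2$, then $\mathbf{psym}(\mathcal U)\ge(2s_2-1)/3$.*

Every planar convex body has projective symmetry at least $1/2$. So any uniform improvement on this bound for the sections of $\mathcal U$ gives a guarantee independent of the dimension.

*Proof* Let $Q(x)>0$, and apply Lemma 6 with $r=h-Ax$ and $z=Q(x)/\sigma_m$. The second alternative is impossible, so $z_{AR}\le\sigma_mz_{SS}$. The instances (3.6) show that no smaller constant works. The upper bound in (4.1) follows from Lemma 2.

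For the lower bound, the proof of Lemma 3 provides a positive slack matrix $S$, with interior points $u_k$, and a vector $\nu>0$ such that $S\nu=\nu$ and $\tau=\operatorname{tr}S$ is arbitrarily close to $\sigma$. Draw indices $k_1,\dots,k_m$ independently, choosing $k$ with probability $S_{kk}/\tau$. Let $\omega_k=\nu_k/S_{kk}$. Using the points $u_{k_i}$ in (3.1), with weights proportional to $\omega_{k_i}$, gives

$$
\sigma_m\ge\sum_{i=1}^m\frac{\omega_{k_i}S_{k_ik_i}}{\sum_j\omega_{k_j}S_{k_ik_j}}=\sum_{i=1}^m\frac{\nu_{k_i}}{\nu_{k_i}+\sum_{j\ne i}\omega_{k_j}S_{k_ik_j}} .
$$

Given $k_i$, each term $\omega_{k_j}S_{k_ik_j}$ with $j\ne i$ has expectation $\sum_lS_{k_il}\nu_l/\tau=\nu_{k_i}/\tau$. Jensen's inequality yields $\sigma_m\ge m/(1+(m-1)/\tau)$, which proves (4.1).

Finally, any three points in (3.1) lie in a plane through their mean. By Lemma 1(a), $M$ is unchanged when computed in that section. Hence $3\sigma/(\sigma+2)\le\sigma_3\le1+1/s_2$, which rearranges to $\sigma-1\le3/(2s_2-1)$. ■

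## 5 Static Solutions under Monotone Objective Uncertainty

We now return to the model of [4, Section 4], where the minimax argument also improves the bound for static solutions. The objective is as in (1.1), the constraints are $g_i(x,y,u)\le c_i$ with $c_i\ge0$, and $\mathcal U\subset\mathbb R^p_+$ is compact, convex and not a single point. The assumptions of [4] that we need are the following.

**(A)** The sets $X$ and $Y$ are convex and contain 0. The function $f_1\ge0$ is concave, with $f_1(0)=0$. Each $g_i\ge0$ is convex in $(x,y)$, is concave and nondecreasing in $u\in\mathbb R^p_+$, and satisfies $g_i(0,0,u)=0$. The function $f_2\ge0$ is concave in $y$, is convex and nonincreasing in $u\in\mathbb R^p$, and satisfies $f_2(0,u)=0$ and $f_2(y,\beta u)\ge f_2(y,u)/\beta$ for $u\in\mathcal U$ and $\beta\ge1$.

Let $z_{Rob}$ be the optimal value when $y$ does not depend on $u$. Let $u_0$ attain $s=\mathbf{sym}(\mathcal U)$. The translation factor $\rho\in(0,1]$ is the least number such that $u\ge(1-\rho)u_0$ for all $u\in\mathcal U$.

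**Theorem 5** *Let $\theta=\min\{\rho,(1-s)/2\}$. Under Assumption (A),*

$$
z_{AR}\le\frac{(1+\rho/s)^2}{(1-\theta)(1+\theta/s)}\,z_{Rob}.
\tag{5.1}
$$

*The factor is less than $4(1+\rho/s)$. It is attained for every rational $s\in(0,1]$ and every $\rho\in(0,1)$.*

*Proof* Let $\kappa=1+\rho/s$. For $u\in\mathcal U$ we have $u_0+s(u_0-u)\ge(1-\rho)u_0$, and therefore $u\le\kappa u_0$, as in [6]. Put

$$
\alpha=\frac{1-\theta}\kappa,\qquad\beta=\frac{1+\theta/s}\kappa .
$$

Both lie in $(0,1]$. For $w\in\mathcal U$, consider the scenario $v=(\theta/\rho)w+(1-\theta/\rho)u_0$. From $w\ge(1-\rho)u_0$ and $u_0\ge w/\kappa$, we get

$$
v\ge(1-\theta)u_0\ge\alpha u\quad\forall u\in\mathcal U,\qquad\qquad v\ge\beta w.
\tag{5.2}
$$

Fix a feasible first-stage decision $x$ and a number $z$ below its worst-case recourse value. Choose a recourse $y_w$ that is feasible at $v$ and has $f_2(y_w,v)>z$. Concavity and nonnegativity give $g_i(x,y_w,v)\ge\alpha g_i(x,y_w,v/\alpha)$. So, by (5.2), for all $u\in\mathcal U$,

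$$
g_i(\alpha x,\alpha y_w,u)\le\alpha g_i(x,y_w,v/\alpha)\le g_i(x,y_w,v)\le c_i .
$$

Thus $(\alpha x,\alpha y_w)$ is a feasible static solution. By (5.2) and (A), it also satisfies

$$
f_2(\alpha y_w,w)\ge\alpha f_2(y_w,v/\beta)\ge\alpha\beta f_2(y_w,v)>\alpha\beta z .
$$

By Jensen's inequality, the continuous function $f_2(\alpha y_w,\cdot)-\alpha\beta z$ has positive integral under every probability measure with mean $w$. Lemma 5 and concavity now give a convex combination $\hat y$ of the vectors $\alpha y_w$ with $f_2(\hat y,u)>\alpha\beta z$ for all $u\in\mathcal U$. The static solution $(\alpha x,\hat y)$ is feasible, and its value is at least $\alpha\beta(f_1(x)+z)$. This proves (5.1).

If $\theta=\rho$, then $\rho\le1/2$, and the factor is $\kappa/(1-\rho)\le2\kappa$. Otherwise, it equals $4\kappa(s+\rho)/(1+s)^2<4\kappa$.

For tightness, write $s=k/(p-k)$ with integers $1\le k\le p/2$, and let

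$$
\mathcal U=\Big\{u\in[1-\rho,\kappa]^p:\ \sum_ju_j=p\Big\}.
$$

Its vertices have $k$ coordinates equal to $\kappa$ and the rest equal to $1-\rho$. If $\mathbf{sym}(v,\mathcal U)\ge s'$, then $v_j+s'(v_j-\kappa)\ge1-\rho$ for every $j$. Summing gives $s'\le s$, with equality only if $v$ is the all-ones vector. That vector does have symmetry $s$. So $\mathcal U$ has symmetry $s$ and translation factor $\rho$.

Take no first stage. Use variables $y_j\ge0$ and constraints $u_jy_j\le1$ for $j>k$, with the objective

$$
f_2(y,u)=\Big(\frac1{p-k}\sum_{j>k}y_j\Big)\Big(\frac1k\sum_{j\le k}u_j\Big)^{-1}.
$$

To define $f_2$ for all $u$, continue the reciprocal by its tangent line below $1-\rho$. Then (A) holds, and $z_{Rob}=1/\kappa^2$.

Suppose the last $p-k$ coordinates of $u\in\mathcal U$ have average $1-\eta$. Then $\eta\le\rho$, and the first $k$ coordinates have average $1+\eta/s$. By the inequality between arithmetic and harmonic means, the recourse $y_j=1/u_j$ earns at least $1/((1-\eta)(1+\eta/s))$. Over $\eta\le\rho$, the denominator is largest at $\eta=\theta$. So equality holds in (5.1). ■

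## 6 Conclusions

When prices and resource requirements depend on the same uncertain parameters, adjusting only the scale of one plan restores a geometric guarantee for two-stage convex packing problems. The exact worst-case loss is given by the symmetry bound, applied to the least symmetric projective image of the uncertainty set. For these policies, ellipsoids and $\ell_q$ balls with fixed $1<q<\infty$ give dimension-free guarantees, while polytopes do not.

The results concern two-stage problems with known capacities, and the second restriction is necessary. For the problem $\max\{y_1+y_2:\ 0\le y_1\le u,\ 0\le y_2\le1-u\}$ with $u\in[0,1]$, the adjustable value is 1 and every scaled static policy has value 0. Our lower bounds apply to the stated policy classes and are not computational hardness results. It remains open whether one adjustable scale per stage gives a comparable guarantee for multi-stage problems.
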